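# Leasing Price Ranges: Auction-Managed Concentrated Liquidity with Approximately Optimal Trading Costs under Free Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auction-managed AMM of Adams, Moallemi, Reynolds and Robinson leases a constant-product pool to one manager. Its authors leave open the extension to concentrated liquidity. We give an oracle-free extension in which each price range is leased separately and anyone may open a competing lease. We analyze it with passive liquidity providers, a common capital charge, no gas costs, and free entry by small managers who take existing quotes as given.

For market orders, every equilibrium costs traders at most $1+5\gamma$ times as much as the best self-financing exchange with the same ranges and timing. Here $\gamma\ge1$ measures the arbitrage that no quote inside a range can avoid, and is close to 1 when ranges are much wider than one-block price moves. The bound holds for every finitely supported joint law of prices and orders. When $\gamma=1$, the worst-case factor lies between 4 and 6. Fixed-fee pools, and pools with a single manager and no competitor, admit no constant factor. For price-sensitive orders with bounded willingness to pay, we prove a logarithmic bound of the optimal order.

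## 1. Introduction

An automated market maker (AMM) must pay for its capital and for its losses to arbitrageurs, and the money comes from its traders. The auction-managed AMM (am-AMM) of Adams et al. (2024) reduces the losses by leasing the pool to a manager. The manager sets and keeps the fee and pays rent to the liquidity providers (LPs). In equilibrium this attracts more liquidity than any fixed fee, in a model where all LPs hold the same constant-product position.

With concentrated liquidity, each LP chooses a price range, and two difficulties appear. First, the rent must be divided among ranges. A manager who trades for free can move the pool price or manufacture volume, and so can influence any division based on either. Second, liquidity is no longer one number, and capital far from the price does little for traders. We therefore evaluate a design by what it costs to trade on it.

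We propose the *range-leased AMM* (rl-AMM). LPs deposit into vaults, each tied to one range and each with its own lease. A vault's manager may quote any price in the range, and orders go to the best quotes. Rent is never divided among ranges.

Our benchmark is a planner who knows the distribution of prices and orders and chooses all liquidity and all quotes. The planner faces the same ranges and timing, and must break even only in aggregate. We prove the following.

1. For market orders, traders in the rl-AMM pay at most $1+5\gamma$ times what the planner would charge them (Theorem 1). The parameter $\gamma$ is one plus the ratio of unavoidable arbitrage to the capital charge. The bound also holds for each group of orders, against an exchange financed by that group alone.
2. The factor cannot be reduced below 4, even if $\gamma=1$ and the best equilibrium is selected (Theorem 2).
3. Fixed-fee pools have no constant factor, whatever their fee tiers. Neither does a single manager without competitors, whatever the fee cap and the rule for dividing rent (Proposition 1).
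4. With independent limit prices, the factor grows by an amount that depends only on the chance that a trader's willingness to pay reaches its mean (Theorem 3). With arbitrary bounded willingness to pay the loss is logarithmic, and this order is exact (Theorem 4).

The difficulty in the main proof is that capital is placed before the price is known. The planner's best ranges may be empty in equilibrium, and an entrant there may be unable to charge the prices that traders pay further away. We use two nested queues to match the planner's liquidity with potential entrants. The entrants' ranges do not depend on the realized price.

The analysis assumes risk neutrality, passive LPs, a common capital charge, no gas costs and no censorship. Managers share the same information, and small entrants take existing quotes as given. Except in Theorem 4, quotes are a function of that shared information.

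**Related literature.** Adams et al. (2024) is the closest work. We use their lease, their notion of arbitrageur excess and their zero-profit approach. They build on Herrmann (2022) and on the loss-versus-rebalancing (LVR) framework of Milionis et al. (2022, 2023).

Concentrated liquidity is due to Adams et al. (2021). Hasbrouck et al. (2023), Tang et al. (2025) and Belokon and Berezovskiy (2026) study its equilibria at a given fee. Ma and Crapis (2024) bound the price of anarchy of a fixed-fee constant-product pool. Baggiani et al. (2026) study fee competition between pools and leave concentrated liquidity open. We know of no earlier bound on traders' costs against a planner who chooses both the liquidity in each range and state-dependent fees.

Several ingredients are borrowed. Our lots resemble the constant-sum bins of MountainFarmer et al. (2022), and Lambert and Kristensen (2022) lend range positions as options. Restricting immediate reversals of a trade follows Bukov and Melnik (2020) and Umbra Research (2024). Competition among quotes follows Prescott (1975) and Glosten (1994), whose suppliers are not tied to ranges. Contestability comes from Baumol et al. (1982) and the test for groups from Faulhaber (1975). The main proof combines a deviation argument in the style of Roughgarden (2015) with the recursion of Lindley (1952). It is related to the balancing argument of Dooly et al. (2001) for acknowledgment delays.

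## 2. Auction Design

**Ranges and lots.** Prices are integers, counted in minimum increments from a reference level. For a width $F\ge2$, range $k$ is $I_k=\{kF,\dots,kF+F-1\}$. A *lot* of range $k$ holds either one unit of the risky asset or its value in numéraire at the midpoint of $I_k$. Lots are divisible.

**Leases.** Anyone may open a vault for any range, and a range may have many vaults. Each vault runs the Harberger lease of Adams et al. (2024), a continuous ascending auction in rent per block whose bids take effect after a delay. Rent goes to that vault's LPs pro rata. It does not depend on volume or on a pool price, so wash trades cannot redirect it.

**Manager rights.** At the end of each block, the manager may convert lots between the two assets at the midpoint, free of charge. She then posts an ask for each lot holding the risky asset and a bid for each lot holding numéraire. All quotes must lie in the range.

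When a quote is filled, the lot converts at the midpoint and the difference is credited to or debited from her deposit. In effect she sets a fee between $-F/2$ and $F/2$. If she does nothing, asks default to the top of the range and bids to the bottom.

**Routing.** Orders take the best quotes across all vaults, with ties filled pro rata. A filled lot is unavailable to outsiders for the rest of the block, which leaves the reversing trade to its manager. Every lot is accessible at the start of every block.

**Withdrawals.** Withdrawals are delayed so that the manager can make a last conversion. An LP therefore exits with the cheaper of the lot's two possible holdings, whatever quotes were posted earlier.

## 3. Theory

All quantities are expectations per block, with market risk hedged. Each lot carries a capital charge $c>0$. We write formulas for asks and buyers; those for bids and sellers are mirror images.

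**States and books.** The *state* $\omega$ is what managers know when they quote. It includes the current fundamental price $P_\omega$. A *book* $\mu_\omega$ places a mass $\mu_\omega(z)\ge0$ of lots at each of finitely many prices $z\ne P_\omega$. Quotes above $P_\omega$ are asks and quotes below are bids. We exclude quotes on the wrong side of $P_\omega$, since they invite immediate arbitrage.

In the next block the fundamental price is $P$. Outside arbitrageurs move first and take all asks at or below $P$ and all bids at or above it. A noise buy and a noise sell, either of which may be zero, then execute against the remaining quotes. Let $S(z)$ be the mass of asks with prices in $(P,z]$.

**Noise traders.** A buyer wants $D(y)$ units when the premium over $P$ is $y=1,2,\dots$. The function $D$ is finite, nonnegative, nonincreasing and eventually constant. A *market order* of size $Q$ has $D\equiv Q$. A *scenario* specifies $\omega$, $P$ and the two orders.

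**Assumption 1 (Scenarios).** *There are finitely many scenarios, each with positive probability.*

Probabilities are frequencies over the LPs' horizon. Prices, volatility and orders may be correlated in any way.

The buyer's $u$-th unit is offered at $z(u)=\min\{z:S(z)>u\}$, with $\min\emptyset=\infty$. Its cost is the premium $z(u)-P$ if she buys it. Otherwise its cost is the largest premium she would have paid, as in the implementation shortfall of Perold (1988). Integrating over units, the cost of her order is
$$\sum_{z\ge P}\big(D(z+1-P)-S(z)\big)^+ .\tag{1}$$
Let $\mathsf{COST}$ be the expected cost of buys and sells together. It is at least the expected premium paid, with equality for filled market orders.

**Arbitrageur excess.** A lot asking $z$ loses
$$\mathsf{AE}_\omega(z)=\mathsf E[(P-z)^+\mid\omega]$$
to outside arbitrageurs, which is nonincreasing in $z$. The total loss is $\mathsf{EXCESS}=\mathsf E\sum_z\mu_\omega(z)\mathsf{AE}_\omega(z)$. Some loss is unavoidable because quotes must stay in their range. We measure it by
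$$\gamma=1+\frac1c\,\max_k\ \mathsf E\Big[\min_{z\in I_k\setminus\{P_\omega\}}\mathsf{AE}_\omega(z)\Big].$$

**Example 1.** With a Brownian price and Poisson blocks, $P-P_\omega$ is two-sided exponential with scale $s=\sigma\sqrt{\Delta t/2}$. Ignoring rounding and truncation, a quote at distance $d$ loses $(s/2)e^{-d/s}$, so
$$\gamma\le1+\frac{s}{2c}\,e^{-(F-1)/(2s)} .$$
With 5% daily volatility, 12-second blocks, ranges 2% wide and a 5% annual capital charge, $\gamma<1.001$.

**Benchmark exchanges.** An *exchange of span $m$* has a finite total mass $L$ of lots. Each lot is assigned a *window* of at most $m$ consecutive ranges, once and for all. In each state it posts one quote in its window. The exchange is *self-financing* if the expected premium paid by noise traders covers $cL+\mathsf{EXCESS}$. In that case
$$\mathsf{COST}\ge cL+\mathsf{EXCESS}.\tag{2}$$
A benchmark has no incentive constraints. It observes $\omega$ for free and may cross-subsidize among ranges, states and order sizes. We mark its quantities with a prime.

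### 3.1. Fixed-Fee and Single-Manager Models

Call an exchange *rigid* if each lot, whenever it is offered for sale, is offered at a price that does not depend on the state. Any collection of passive fixed-fee positions is rigid.

Now consider a manager who controls all liquidity, faces market orders, and has a fixed highest permitted ask for each lot. Raising every ask to its cap cannot lower her profit, and raises it whenever it raises the buyer's payment. So her optimal quotes cost buyers as much as a rigid exchange. This holds for every cap and every division of her rent.

**Proposition 1 (No constant factor for rigid exchanges).** *Let $F=2n$ and let $P=P_\omega$ be uniform on $\{0,\dots,n-1\}$. Suppose the only order is a unit market buy, arriving independently with probability $\lambda$, and that $h=c/\lambda$ is an integer at most $n$. Then some self-financing exchange of span 1 has cost $c$. Every self-financing rigid exchange, of any span, has cost at least $\frac c2\sqrt{F/h}$.*

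The ratio is unbounded as $F/h$ grows, that is, as the break-even premium becomes small relative to the range.

### 3.2. Range-Leased AMM Model

An *outcome* of the rl-AMM is an exchange of span 1. Let $L_k$ be its mass in range $k$.

**Revenue.** An ask at $z>P$ is filled in the proportion
$$\min\Big\{1,\ \frac{(D(z-P)-S(z-1))^+}{\mu_\omega(z)}\Big\}.$$
If $\mu_\omega(z)=0$, an infinitesimal lot there is filled exactly when $D(z-P)>S(z)$. Let $\mathsf{REV}_\omega(z)$ be the expected premium collected per lot, given $\omega$. Then
$$\mathsf{REV}_\omega(z)\ge\mathsf E[r(z)\mid\omega],\qquad r(z)=(z-P)\,\mathbb 1\{z>P,\ D(z-P)>S(z)\}.\tag{3}$$
The best trading profit available to a small manager of range $k$ is
$$g_k(\omega)=\max_{z\in I_k\setminus\{P_\omega\}}\ \mathsf{REV}_\omega(z)-\mathsf{AE}_\omega(z).$$

**Equilibrium.** Let $R_k$ be the rent per lot and $\mathsf{LVR}_k$ the LP's expected loss from conversions at the midpoint. Both are transfers between the LP and the manager. A small vault therefore yields
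$$\Pi^{\mathsf{MGR}}_k=\mathsf{LVR}_k+\mathsf Eg_k-R_k,\qquad \Pi^{\mathsf{LP}}_k=R_k-\mathsf{LVR}_k-c .$$
Some rent makes both positive unless
$$\mathsf Eg_k\le c .\tag{4}$$
An outcome is *contestable* if (4) holds for every $k$. It is an *equilibrium* if it is also self-financing.

In an equilibrium,
$$cL\le\mathsf E\sum_z\mu_\omega(z)\big(\mathsf{REV}_\omega(z)-\mathsf{AE}_\omega(z)\big)\le\sum_kL_k\,\mathsf Eg_k\le cL .$$
Hence every lot quotes optimally in every state, and $\mathsf Eg_k=c$ whenever $L_k>0$. At the rent $R_k=\mathsf{LVR}_k+c$, managers and LPs both earn zero.

**Lemma 1 (Existence).** *An equilibrium exists.*

**Theorem 1 (Cost of market orders).** *Suppose all noise orders are market orders. For every contestable outcome and every self-financing exchange of span $m$,*
$$\mathsf{COST}\le\big(1+(m+4)\gamma\big)\,\mathsf{COST}' .$$
*The same bound holds with both costs restricted to any subset of the orders, provided that this subset alone finances the benchmark.*

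For $m=1$ and $\gamma=1$ the factor is 6. It does not depend on order sizes or on how many ranges the price visits. In the setting of Proposition 1, every equilibrium costs at most $6c$.

The proof uses only (4). Incumbent managers may be large and may coordinate, as long as they leave no profit to a small entrant.

**Theorem 2 (Lower bound).** *For every $\delta>0$ there is an instance with market orders and $\gamma=1$ in which every equilibrium costs at least $4-\delta$ times as much as some self-financing exchange of span 1.*

Any self-financing exchange of span 1 that deters new vaults under our routing rule is, by definition, an equilibrium. So within this class, a different auction or a different division of rent cannot avoid the factor 4.

## 4. Price-Sensitive Noise Traders

A price-sensitive trader may leave without trading, and her loss then generates no revenue. A constant factor survives when willingness to pay is independent of market conditions and not too skewed.

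**Theorem 3 (Independent limit prices).** *Suppose each order has the form $D(y)=Q\,\mathbb 1\{y\le V\}$. Suppose the positive integer $V$ has the same law for buys and sells and is independent of $(\omega,P,Q)$. Let $\theta=\Pr(V\ge\mathsf EV)$. For every contestable outcome and every self-financing exchange of span $m$,*
$$\mathsf{COST}\le\frac{1+(3m+8)\gamma}{\theta}\,\mathsf{COST}' .$$

**Example 2.** If all traders can go elsewhere at the same premium, then $\theta=1$. If demand decays exponentially in the premium, as it does in the fee in the leading example of Adams et al. (2024), then $\theta$ is close to $1/e$ on a fine price grid.

Without these conditions the loss is logarithmic. Let $H>0$ be the expected value of $D(1)$, summed over the two sides. This is the volume that traders want at the smallest premium.

**Theorem 4 (General demand).** *Suppose no trader pays a premium above $v$. Given a self-financing exchange of span $m$, let $\rho=vH/\mathsf{COST}'$.*

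*(a) Every contestable outcome satisfies*
$$\mathsf{COST}\le\big(2+(m+2)\gamma(1+\ln\rho)\big)\,\mathsf{COST}' .$$
*This remains true if incumbents randomize their quotes and entrants know only the distribution.*

*(b) There are instances with $m=\gamma=1$ and arbitrarily large $\rho$ in which every equilibrium has $\mathsf{COST}\ge\frac15(\ln\rho)\,\mathsf{COST}'$.*

## 5. Discussion

**Advantages.** The contract needs no price feed and no estimate of volatility or demand. Each range is priced by those who bid to use it. The LP's task stays passive, while the manager aims the range's capital at the current price. Proposition 1 shows that this aiming can be worth an unbounded factor, and competition among vaults passes a constant share of the gain to traders.

**Drawbacks.** The design needs many leases and frequent quote updates, whose gas costs we ignore. Wider ranges lower $\gamma$, but they weaken the price guarantee to outsiders and require larger deposits. Condition (4) is demanding if few firms can manage a vault or if incumbents can retaliate against entrants. We do not model front-running of noise orders.

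The benchmark shares our timing: each lot posts one quote per block, before the price move. It does not include exchanges that requote between the arbitrage and the noise order. Capital that moves among ranges is covered only through the span $m$.

**Future work.** We have not determined the exact constant between 4 and 6. Other open cases are managers with private information and routes through several assets, where lots become complements.

## A. Proofs

**Proof of Proposition 1.** One lot of range 0 asking $P+h$ collects $\lambda h=c$, so it is self-financing and has cost $c$.

Take a self-financing rigid exchange of mass $L$. If $L=0$ its cost is infinite. Otherwise, each lot's ask lies in $(P,P+y]$ for at most $y$ values of $P$, so $\mathsf ES(P+y)\le yL/n$. By (1) and Jensen's inequality,
$$\mathsf{COST}\ge\lambda\sum_{y\ge0}(1-yL/n)^+\ge\frac{\lambda n}{2L}.$$
Also $\mathsf{COST}\ge cL$ by (2). Multiplying gives $\mathsf{COST}^2\ge c\lambda n/2=c^2F/(4h)$. ∎

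**Proof of Lemma 1.** First allow only ranges with $|k|\le K$. A *plan* is such a range together with an admissible quote in it for each state. There are finitely many plans. Let $Z$ be the set of nonnegative mass vectors $\zeta$ on plans with total mass at most $M$. Premiums paid are bounded by a constant independent of $M$. Choose $M$ so that $cM$ exceeds this constant.

The fill proportion at $z$ is continuous in $\zeta$, except where both $\mu_\omega(z)$ and $D(z-P)-S(z-1)$ vanish. At those points, allow it to be any number in $[0,1]$. This defines a set $\Gamma(\zeta)$ of vectors of expected trading profits, with one entry per plan. The correspondence $\Gamma$ is bounded, has a closed graph, and has nonempty convex values. Apply Kakutani's theorem, on the product of $Z$ and a large cube, to
$$(\zeta,\pi)\ \mapsto\ \Big(\operatorname*{argmax}_{\zeta'\in Z}\sum_i\zeta'_i(\pi_i-c)\Big)\times\Gamma(\zeta).$$

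At a fixed point, $\pi_i$ is at least the true profit of plan $i$, with equality if $\zeta_i>0$. If some $\pi_i>c$, the total mass is $M$ and total profit exceeds $cM$, which is impossible. So every plan earns at most $c$, and every plan in use earns exactly $c$. The outcome is self-financing and satisfies (4) for $|k|\le K$.

Let $t$ be the top price of range $K$. Choose $K$ so large that, in every scenario, $t>\max(P,P_\omega)$, the function $D$ is constant from $t-P$ onward, and the scenario's probability times $t-P$ exceeds $c$. An ask at $t$ then has no arbitrageur excess. By (3) and (4) for range $K$, we must have $D(t-P)\le S(t)$ in every scenario. Asks above $t$ therefore earn nothing, which gives (4) for $k>K$. Enlarging $K$ to meet the mirror conditions handles $k<-K$. ∎

For the rest of this appendix, fix a contestable outcome and a benchmark of span $m$. Let $k(z)$ be the range containing $z$. Since $g_k\ge-\min_z\mathsf{AE}_\omega(z)$, with the minimum over admissible quotes in $I_k$, condition (4) gives
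$$\mathsf Eg_k^+\le\gamma c .\tag{5}$$
By the definition of $g_k$,
$$\mathsf{REV}_\omega(z)\le g^+_{k(z)}(\omega)+\mathsf{AE}_\omega(z).\tag{6}$$

Fix a state. Let $\mu$ and $\mu'$ be the two ask books, extended by zero to $z\le P_\omega$. Set $W(z)=0$ for $z\le P_\omega$, and define
$$W(z)=\big(W(z-1)-\mu(z)\big)^++\mu'(z),\qquad a_\omega(z)=\min\{\mu(z+1),W(z)\}.$$
As the price rises, benchmark lots join a queue, and the outcome's lots remove them. The mass removed at price $z+1$ is $a_\omega(z)$. Since $W(z)\ge W(z-1)+\mu'(z)-\mu(z)$, for every value of $P$ we have
$$S'(z)-S(z)\le W(z).\tag{7}$$
For $z<P_\omega$, define $a_\omega(z)$ by the mirror construction on bids.

**Lemma 2 (Matching).** $\displaystyle \mathsf E\sum_{z\ne P_\omega}a_\omega(z)\,\mathsf{REV}_\omega(z)\le\mathsf{EXCESS}'+(m+4)\gamma cL'.$

*Proof.* We work with asks in one state, so $a=a_\omega$ is taken to vanish at $z\le P_\omega$. We have $W(z)=W(z-1)-a(z-1)+\mu'(z)$ and $a\le W$. Hence, for $s<t$,
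$$\sum_{s<z\le t}a(z)\le W(s)+\sum_{s<z\le t}\mu'(z).\tag{8}$$

*Step 1: arbitrageur excess.* Taking $s=P_\omega$ in (8), the partial sums of $a$ are at most those of $\mu'$. The function $\mathsf{AE}_\omega$ is nonnegative and nonincreasing on asks. Summation by parts gives
$$\sum_za(z)\mathsf{AE}_\omega(z)\le\sum_z\mu'(z)\mathsf{AE}_\omega(z).\tag{9}$$

*Step 2: a queue that does not depend on the state.* Let $T_k$ be the mass of benchmark lots whose window has highest range $k$. Starting from $w_k=0$ for very negative $k$, define
$$w_{k+1}=(w_k-L_k)^++T_k,\qquad e_k=\min\{L_k+L_{k+1},\,w_k\}.$$
Put $d_k=\min\{L_k,w_k\}$. Then $w_{k+1}=w_k-d_k+T_k\ge0$, so $\sum_kd_k\le L'$. Also
$$e_k=d_k+\min\{L_{k+1},(w_k-L_k)^+\}\le d_k+d_{k+1}.$$
Therefore $\sum_ke_k\le2L'$.

*Step 3: comparing the queues.* Let $t_k$ be the top price of $I_k$. We first show that
$$W(t_k)\le\big(W(t_{k-1})-L_k\big)^++\mu'(I_k).\tag{10}$$
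Iterating the recursion across $I_k$, and using $(x+y)^+\le x^++y$ for $y\ge0$, gives (10) with $\mu(I_k)$ in place of $L_k$. If $W(t_{k-1})=0$, the two versions agree. Otherwise $t_{k-1}>P_\omega$, so every lot of range $k$ is an ask and $\mu(I_k)=L_k$.

Among benchmark lots whose window contains range $k$, let $X_k$ be the mass asking in ranges below $k$. Let $Y_k=X_k+\mu'(I_k)$ be the mass of such lots asking in ranges up to $k$. Each window counted in $Y_k$ either ends at $k$ or contains $k+1$, so $Y_k\le T_k+X_{k+1}$.

We claim that $W(t_{k-1})\le w_k+X_k$ for all $k$. This holds for very negative $k$. If it holds for $k$, then (10) gives
$$W(t_k)\le(w_k-L_k)^++Y_k\le w_{k+1}+X_{k+1},$$
which proves the claim.

By (8) and the claim, $\sum_{z\in I_k}a(z)\le w_k+Y_k$. The same sum is at most $L_k+L_{k+1}$, because $a(z)\le\mu(z+1)$. Hence
$$\sum_{z\in I_k}a(z)\le e_k+Y_k .$$

*Step 4: summing.* The bid side gives the same bound with quantities $\tilde e_k$ and $\tilde Y_k$. Let $B_k$ be the mass of benchmark lots whose window contains range $k$, so that $\sum_kB_k\le mL'$. Each lot quotes on one side only, so $Y_k+\tilde Y_k\le B_k$. The numbers $B_k$, $e_k$ and $\tilde e_k$ do not depend on the state. By (5), (6) and (9), the expectation in the lemma is at most
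$$\mathsf{EXCESS}'+\sum_k(B_k+e_k+\tilde e_k)\,\mathsf Eg_k^+\le\mathsf{EXCESS}'+(m+4)\gamma cL'.\qquad∎$$

**Proof of Theorem 1.** Every market order is filled in a contestable outcome. Otherwise, by (3), a sufficiently distant quote would violate (4). We may assume $\mathsf{COST}'<\infty$.

Fix a scenario with a buy of size $Q$. Call a unit $u\in[0,Q)$ *expensive* if $z(u)>z'(u)$. Other units cost no more than in the benchmark.

An expensive unit with $z(u)=z+1$ satisfies
$$S(z)\le u<\min\{S(z+1),S'(z)\}.$$
By (7), these units have measure at most $a_\omega(z)$. If there is such a unit, then $z\ge z'(u)>P$ and $Q>S(z)$, so $r(z)=z-P$. Its additional cost is $z+1-z'(u)\le z-P$. The order's cost therefore exceeds its benchmark cost by at most
$$\sum_{z>P_\omega}a_\omega(z)\,r(z).\tag{11}$$
The weights $a_\omega(z)$ depend only on the state. Adding sells and applying (3) and Lemma 2,
$$\mathsf{COST}\le\mathsf{COST}'+\mathsf{EXCESS}'+(m+4)\gamma cL'.$$
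Since (11) is nonnegative, this inequality also holds with both costs restricted to any subset of the orders. Both claims now follow from (2). ∎

**Lemma 3 (Spreading).** *Let $\phi_1\ge\phi_2\ge\dots\ge0$ have finite sum $\Lambda$. Then*
$$\mathsf E\sum_{z'}\mu'_\omega(z')\sum_{i\ge1}\phi_i\,\mathsf{REV}_\omega\big(z'\pm(i-1)\big)\le\Lambda\big(\mathsf{EXCESS}'+(m+2)\gamma cL'\big),$$
*where the sign is $+$ for asks and $-$ for bids.*

*Proof.* Take a benchmark lot whose window has lowest price $b$ and highest price $t$. Suppose it asks $z'$. For $z=z'+i-1$, inequality (6) gives $\mathsf{REV}_\omega(z)\le g^+_{k(z)}+\mathsf{AE}_\omega(z')$. If $z>t$, then $i\ge z-t$, so $\phi_i\le\phi_{z-t}$. Bids are symmetric. Whichever side the lot quotes, its inner sum is at most
$$\Lambda\,\mathsf{AE}_\omega(z')+\Lambda\sum_{k\text{ in the window}}g_k^++\sum_{i\ge1}\phi_i\big(g^+_{k(t+i)}+g^+_{k(b-i)}\big).$$
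By (5), the last two terms have total expectation at most $\Lambda(m+2)\gamma c$. Sum over lots. ∎

**Proof of Theorem 3.** Let $v=\lceil\mathsf EV\rceil$, so that $\theta=\Pr(V\ge v)$. Let $C$, $C'$ and $\bar r$ denote $\mathsf{COST}$, $\mathsf{COST}'$ and $r$ computed with the same books but with every $V$ replaced by $v$. For any premium $x\in[1,\infty]$,
$$\theta\min(x,v)\le\mathsf E\min(x,V)\le\min(x,v).$$
By independence, $\mathsf{COST}\le C$ and $C'\le\mathsf{COST}'/\theta$. Likewise, (3) gives $\mathsf E[\bar r(z)\mid\omega]\le\mathsf{REV}_\omega(z)/\theta$.

We bound $C-C'$ unit by unit. Expensive units with $z(u)\le P+v$ contribute at most $\sum_za_\omega(z)\bar r(z)$, exactly as in (11).

The only other units that contribute positively have $z'(u)\le P+v<z(u)$. For such a unit write $z'=z'(u)$ and $y=z'-P$. Its additional cost is $v-y$. For every $z\in[z',P+v]$ we have $S(z)\le u<Q$, so $\bar r(z)=z-P$. Therefore
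$$\frac2v\sum_{i=1}^v\bar r(z'+i-1)\ge\frac2v\sum_{x=y}^vx\ge v-y .$$
Units with $z'(u)=z'$ have measure at most $\mu'_\omega(z')$. Apply Lemma 2, and Lemma 3 with $\phi_i=(2/v)\,\mathbb 1\{i\le v\}$. Together with (2), they give
$$\theta(C-C')\le3\,\mathsf{EXCESS}'+(3m+8)\gamma cL'\le(3m+8)\gamma\,\mathsf{COST}'.$$
Combining this with $\mathsf{COST}\le C$ and $C'\le\mathsf{COST}'/\theta$ completes the proof. ∎

**Proof of Theorem 4(a).** Let $h=\mathsf{COST}'/H$. By (1), $1\le h\le v$.

Compare the sums (1) for the two books. The terms with $z=P$ are equal. The terms with $1\le z-P<h$ contribute at most $hH=\mathsf{COST}'$ in expectation, counting both sides. For $z-P\ge h$,
$$\big(D(z+1-P)-S(z)\big)^+\le\big(D(z+1-P)-S'(z)\big)^++S'(z)\,\mathbb 1\{D(z-P)>S(z)\}.$$
Expand $S'(z)$ as a sum over benchmark asks $z'\in(P,z]$, and put $i=z-z'+1$. When the indicator is 1, we have $\max(h,i)\le z-P\le v$. So the indicator is at most $\phi_i\,r(z)$, where
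$$\phi_i=\frac{\mathbb 1\{i\le v\}}{\max(h,i)},\qquad\sum_i\phi_i\le1+\ln(v/h)=1+\ln\rho .$$
By (3) and Lemma 3,
$$\mathsf{COST}\le2\,\mathsf{COST}'+(1+\ln\rho)\big(\mathsf{EXCESS}'+(m+2)\gamma cL'\big),$$
and (2) gives the bound.

The comparison holds for each realization of the incumbents' book, and Lemma 3 uses that book only through (5) and (6). So the proof is unchanged when the book is random and $\mathsf{REV}$ averages over it. ∎

## B. Lower Bounds

In both instances $P=P_\omega$. Thus $\mathsf{AE}\equiv0$, $\gamma=1$ and $g_k\ge0$.

**Proof of Theorem 2.** Let $n\ge3$, $F=2n+1$ and $c=1$. We give the scenarios weights. Dividing all weights and $c$ by the total weight turns the weights into probabilities, and changes neither the equilibria nor any cost ratio. Each order below is a separate scenario.

| State | Price | Market orders |
|---|---|---|
| 1 | $n$ | buy of size $1$, weight $2/n$ |
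| 2 | $n$ | buy of size $1$, weight $n^{-2}$; sell of size $1/n$, weight $4$ |
| 3 | $n$ | sell of size $1$, weight $n^{-2}$; buy of size $1/n$, weight $4$ |
| 4 | $-n^4$ | buy of size $1$, weight $(1+2/n)n^{-4}$ |

The benchmark holds $1+1/n$ lots in range 0. It fills all orders in states 1–3 at premium 1 and asks 0 in state 4. Its cost is $1+12/n+2/n^2$, so it is self-financing.

An equilibrium has cost $cL=L$, so it suffices to show $L\ge4$. We may assume $L_0<4$. We find a unit of mass in each of four places.

1. In state 1, an ask at $2n$ would earn 2 unless $S(2n)\ge1$. So $L_0\ge1$.
2. In state 2, an ask in range 0 earns at most $n\cdot n^{-2}=1/n$. A bid at $n-1$ earns at least $4/(nL_0)>1/n$. So all lots of range 0 bid. The buy is filled, so the positive ranges hold mass at least 1.
3. In state 3, all lots of range 0 ask, by symmetry. A bid at $-n^2$ would earn $(n+n^2)/n^2>1$ unless the sell is filled at prices of at least $-n^2$. So the negative ranges that contain such prices hold mass at least 1.
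4. In state 4, an ask at $-n^3$ would earn $(1-1/n)(1+2/n)>1$ unless $S(-n^3)\ge1$. So the ranges that contain prices of at most $-n^3$ hold mass at least 1.

Since $n^3-n^2\ge F$, these four sets of ranges are disjoint. Hence $L\ge4$, and the ratio exceeds $4-\delta$ for large $n$. ∎

**Proof of Theorem 4(b).** Let $c=1$, let $v\ge4$ be an integer, and take two equally likely states with no sellers. In state 1 the price is 0, and a unit buyer has limit premium $V$ with the standard equal-revenue law: $\Pr(V\ge y)=1/y$ for $1\le y\le v$, and $V\le v$. In state 2 the price is $-4$, and a unit buyer has limit premium $v$.

The benchmark is one lot of range 0, asking 1 in state 1 and 0 in state 2. It is self-financing with $\mathsf{COST}'=5/2$. Since $H=1$, we have $\rho=2v/5$.

In any equilibrium, $S(-1)\ge1$ in state 2, because otherwise $\mathsf Eg_{-1}\ge3/2$. So lots in ranges $k\ge0$ earn nothing in state 2, and they earn at most 1 in state 1. Thus $\mathsf Eg_k\le1/2<c$, and these ranges are empty. The buyer in state 1 is never served, so
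$$\mathsf{COST}\ge\tfrac12\,\mathsf EV\ge\tfrac12\ln v\ge\tfrac15(\ln\rho)\,\mathsf{COST}'.\qquad∎$$
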